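# Sharp Limits on the Size and Depth of Inertia in Hybrid and Shrinking Tseng's Algorithms with Contractive Anchors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Yuan and Jiang proved strong convergence of two projection algorithms for monotone variational inclusions, assuming inertia of fixed depth with bounded coefficients. We determine how far these assumptions can be relaxed if convergence to a solution is to hold for all problems in all Hilbert spaces. Let the anchor mapping range over the contractions with constant $\rho\in(0,1)$, and put $q=\pi/\arccos\rho$. An inertial rule of bounded depth, whose largest coefficient at step $n$ has modulus $A_n$, guarantees convergence if and only if $\sum_n(1+A_n)^{-q}=\infty$. For $0\le a\le1$, all rules of depth $O(n^a)$ with coefficients $O(n^b)$ guarantee convergence if and only if $a+b\le1/q$. For Meir–Keeler anchors, the two conditions become $\liminf A_n<\infty$ and $a+b\le0$. The counterexamples are infinite-dimensional.

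**Keywords:** multi-step inertia; hybrid projection method; shrinking projection method; Meir–Keeler contractions; $q$-variation

**MSC:** 47H05; 47H09; 47J25

## 1. Introduction

### 1.1. Variational Inclusion Problem

Let $H$ be a real Hilbert space, let $F:H\to H$ be monotone and Lipschitz continuous, and let $G:H\to2^H$ be maximal monotone. The problem under study is to find $x\in H$ with
$$0\in Fx+Gx. \tag{1}$$

Tseng's splitting method [2] converges weakly to a solution. Strong convergence can be enforced by the hybrid method of Nakajo and Takahashi [3] or by the shrinking method of Takahashi, Takeuchi and Kubota [4]. Both project a fixed anchor onto an outer approximation of the solution set. In 2018, Dong et al. [5] added one-step inertia to the hybrid method. In 2020, Tan et al. [6] gave inertial versions of both methods for (1).

In 2021, Wang, Yuan and Jiang [1] replaced the fixed anchor by $f(x_n)$, where $f$ is a Meir–Keeler contraction, as had been done for fixed point problems in [7,8]. They also used multi-step inertia in the manner of [9,10]:
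$$w_n=x_n+\sum_{i=1}^{s_n}\alpha_{i,n}(x_{n-i+1}-x_{n-i}). \tag{2}$$
Their theorems require the *depth* $s_n$ and the *size* $A_n=\max_i|\alpha_{i,n}|$ to be bounded, but not to be small.

### 1.2. Size and Depth of the Inertia

We ask how quickly $s_n$ and $A_n$ may grow. In [1], the hypotheses on the anchor and on the inertia are independent. Beyond the bounded range they interact. With $q=\pi/\arccos\rho$, we prove that the following conditions are necessary and sufficient for convergence to a solution for all data in all Hilbert spaces.

| Anchors | A given rule of bounded depth | All rules with $s_n=O(n^a)$, $A_n=O(n^b)$, where $0\le a\le1$ |
|---|---|---|
| $\rho$-contractions, $0<\rho<1$ | $\sum_n(1+A_n)^{-q}=\infty$ | $a+b\le1/q$ |
| Meir–Keeler contractions | $\liminf_n A_n<\infty$ | $a+b\le0$ |

We know of no published result for these algorithms with unbounded size or depth. Combettes and Glaudin [11] allow the whole history to enter a different class of iterations, but their weights have bounded absolute sums.

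Sufficiency in the first row rests on the estimate $\sum_n\|x_{n+1}-x_n\|^q<\infty$. For a fixed anchor, the corresponding estimate with exponent $2$ is classical. The closest other results concern Galerkin approximations on nested subspaces. Feischl [12] bounded the sum of $N$ squared increments by $O(N^{1-\delta})$. Gantumur [13] gave an explicit $\delta$, together with power-weighted Fourier examples whose increments are not square summable. Feischl and Niederkofler [14] treated nonlinear equations. Our criteria need the optimal exponent for decreasing convex sets, including summability at that exponent.

The counterexamples start from a classical object, the screw line with $\|E(t)-E(t')\|=|t-t'|^{1/q}$ [15], which is the Hilbert space form of fractional Brownian motion. We insert Brownian bridges into it and then make both algorithms follow the resulting path.

## 2. Preliminaries

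We write $P_D$ for the projection onto a nonempty closed convex set $D$. Recall that $u=P_Dx$ if and only if $u\in D$ and $\langle u-x,v-u\rangle\ge0$ for all $v\in D$. Standard facts on monotone operators are taken from [16].

**Definition 1.** A mapping $f:H\to H$ is

(i) a *$\rho$-contraction* if $\|f(x)-f(y)\|\le\rho\|x-y\|$ for all $x,y$;

(ii) a *Meir–Keeler contraction* if each $\epsilon>0$ admits $\delta>0$ such that $\|f(x)-f(y)\|<\epsilon$ whenever $\|x-y\|<\epsilon+\delta$.

**Lemma 1** ([17,18]). *A Meir–Keeler contraction $f$ is nonexpansive, and $P_Df$ has exactly one fixed point. For each $\epsilon>0$ there is $\rho_\epsilon\in(0,1)$ with $\|f(x)-f(y)\|\le\rho_\epsilon\|x-y\|$ whenever $\|x-y\|\ge\epsilon$.*

**Lemma 2** ([19]). *If closed convex sets $D_n$ decrease to $D\ne\emptyset$, then $P_{D_n}x\to P_Dx$ for every $x$.*

**Lemma 3** (Kirszbraun; see [20]). *A $\rho$-Lipschitz mapping from a subset of $H$ into $H$ has a $\rho$-Lipschitz extension to $H$.*

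**Lemma 4** ([21]). *If $p>1$ and $(\delta_n)\in\ell^p$ is nonnegative, then $\delta_n^*=\max_{1\le k\le n}k^{-1}(\delta_{n-k+1}+\dots+\delta_n)$ defines a sequence in $\ell^p$.*

Throughout, $0<\rho<1$ and
$$q=\frac{\pi}{\arccos\rho}>2,\qquad \nu=\frac2q,\qquad \beta=1-\nu,\qquad \chi=e^{i\pi/q}=\rho+i\sqrt{1-\rho^2}.$$
Complex inner products $(\cdot,\cdot)$ are linear in the first argument. We use the classical formula
$$\int_0^\infty\frac{1-e^{it\omega}}{\omega^{1+\sigma}}\,d\omega=\frac{\Gamma(1-\sigma)}{\sigma}\,|t|^\sigma e^{-i\pi\sigma\operatorname{sgn}(t)/2}\qquad(t\in\mathbb R,\ 0<\sigma<1). \tag{3}$$

## 3. Algorithms

We keep the standing conditions of [1].

- **(A1)** $F$ is monotone and $L$-Lipschitz on $H$.
- **(A2)** $G$ is maximal monotone.
- **(A3)** $f$ is a Meir–Keeler contraction.
- **(A4)** The solution set $\Omega$ of (1) is nonempty.

Let $x^*$ be the fixed point of $P_\Omega f$. An *inertial rule* is any real array $(\alpha_{i,n})$ with $1\le i\le s_n\le n$.

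An *initialization* consists of $x_0,x_1\in H$, $\gamma_1>0$, $\mu\in(0,1)$ and tolerances $0\le\varepsilon_n\to0$. At step $n$, both algorithms compute $w_n$ from (2), and then
$$
\begin{aligned}
y_n&=(I+\gamma_nG)^{-1}(w_n-\gamma_nFw_n),\qquad z_n=y_n-\gamma_n(Fy_n-Fw_n),\\
\gamma_{n+1}&=\min\{\gamma_n,\ \mu\|w_n-y_n\|/\|Fw_n-Fy_n\|\},\\
C_n&=\Big\{u:\|z_n-u\|^2\le\|w_n-u\|^2-\Big(1-\mu^2\frac{\gamma_n^2}{\gamma_{n+1}^2}\Big)\|y_n-w_n\|^2+\varepsilon_n\Big\}.
\end{aligned}
$$
Here $\gamma_{n+1}=\gamma_n$ if $Fw_n=Fy_n$.

> **Algorithm 1** (hybrid; [1, Algorithm 7]). With $Q_1=H$, set
> $$x_{n+1}=P_{C_n\cap Q_n}f(x_n),\qquad Q_{n+1}=\{u\in Q_n:\langle f(x_n)-x_{n+1},u-x_{n+1}\rangle\le0\}.$$

> **Algorithm 2** (shrinking; [1, Algorithm 8]). Set
> $$x_{n+1}=P_{C_1\cap\dots\cap C_n}f(x_n).$$

**Definition 2.** A rule is *$\rho$-admissible* for an algorithm if $x_n\to x^*$ for every $H$, all $F,G$ satisfying (A1), (A2), (A4), every $\rho$-contraction $f$ and every initialization. It is *MK-admissible* if the same holds for every Meir–Keeler contraction.

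The next lemma isolates what the argument of [1] gives for an arbitrary rule.

**Lemma 5.** *Assume (A1)–(A4). For any rule, each algorithm is well defined and satisfies $x_{n+1}=P_{D_{n+1}}f(x_n)$ for some decreasing closed convex sets $D_n\supset\Omega$. The sequence $(x_n)$ converges strongly. If $\liminf\|w_n-x_n\|=0$, its limit is $x^*$.*

**Proof.** Let $p\in\Omega$. Since $(w_n-z_n)/\gamma_n\in(F+G)y_n$, the inner product in
$$\|z_n-p\|^2=\|w_n-p\|^2-\|w_n-y_n\|^2+\|z_n-y_n\|^2-2\langle w_n-z_n,y_n-p\rangle$$
is nonnegative. Also $\|z_n-y_n\|\le\mu(\gamma_n/\gamma_{n+1})\|y_n-w_n\|$. Thus $\Omega$ lies in the closed convex set $C_n$, and $\Omega\subset Q_n$ by induction. Take $D_n=Q_n$ for Algorithm 1 and $D_n=\bigcap_{k<n}C_k$ for Algorithm 2.

Let $D=\bigcap D_n$ and $\bar x=P_Df(\bar x)$. Lemmas 1 and 2 give, for each $\epsilon>0$,
$$\|x_{n+1}-\bar x\|\le\max\{\epsilon,\rho_\epsilon\|x_n-\bar x\|\}+o(1).$$
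Hence $x_n\to\bar x$.

The steps $\gamma_n$ decrease to a limit that is at least $\min\{\gamma_1,\mu/L\}$. Suppose $w_n-x_n\to0$ along a subsequence. Then $x_{n+1}\in C_n$ forces $y_n-w_n\to0$ along it. Passing to the limit in $(w_n-y_n)/\gamma_n-Fw_n\in Gy_n$ gives $\bar x\in\Omega$. Since $\Omega\subset D$, we obtain $\bar x=P_\Omega f(\bar x)$. □

The following lemma turns a suitable sequence into a run of both algorithms.

**Lemma 6.** *Let $X$ be a real Hilbert space, let $x_n\to0$ in $X$, and define $w_n$ by (2). Let $\mathcal F$ be a family of convex functions on $X$ with a common Lipschitz constant, which contains the constant $1$ and is bounded above at $0$. Suppose that vectors $p_n\in X$, nonempty subfamilies $\mathcal F_n\subset\mathcal F$ and a number $\vartheta\in(0,1)$ satisfy the following for all $m>n\ge1$:*

- **(R1)** $\|(x_{m+1}+p_m)-(x_{n+1}+p_n)\|\le\rho\|x_m-x_n\|$;
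- **(R2)** $\langle p_n,x_m\rangle=0$, *and* $\varphi(x_m)\le0$ *for all* $\varphi\in\mathcal F_n$;
- **(R3)** $\sup_{\varphi\in\mathcal F\setminus\mathcal F_n}\varphi(w_n)\le\vartheta\sup_{\varphi\in\mathcal F_n}\varphi(w_n)$;
- **(R4)** $\mathcal F_1=\{\langle p_1,\cdot\rangle\}$, *and for $n\ge2$ either $p_n=p_{n-1}$, or $\mathcal F_n=\{\langle v,\cdot\rangle\}$ with $p_n$ on the segment $[p_{n-1},v]$.*

*Fix any $\gamma_1>0$ and $\mu\in(0,1)$, and let $\varepsilon_n\equiv0$. Then there are data satisfying (A1)–(A4) in a Hilbert space $H\supset X$, with $f$ a $\rho$-contraction, such that both algorithms generate $(x_n)$ and $0\notin\Omega$.*

**Proof.** *Step 1. The operators.* Let $\Lambda>0$ be a common Lipschitz constant and put $\Lambda'=2\Lambda/(1-\vartheta)$. In $V=\mathbb R\times X$, define
$$S=\{(t,x):\varphi(x)\le\Lambda't\ \text{ for all }\varphi\in\mathcal F\}.$$
Define $S_n\supset S$ in the same way from $\mathcal F_n$. The set $S$ is nonempty, closed and convex, and $0\notin S$.

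Let $H=V\times V$. Identify $X$ with $\{0\}\times X\subset V$, and $V$ with $V\times\{0\}\subset H$. Put
$$F(u,u')=\frac{\mu}{\gamma_1}(-u',u),\qquad G=N_{S\times V}-F,$$
where $N$ denotes the normal cone. Since $F$ is bounded, linear and skew, (A1) and (A2) hold. Moreover, $\Omega=S\times V$ and $\gamma_n\equiv\gamma_1$.

For $w_n\in V$, let $g=w_n-P_Sw_n$. Then $y_n=(P_Sw_n,-\mu g)$, because this point satisfies
$$(I-\gamma_1F)(w_n-y_n)=((1+\mu^2)g,0)\in N_{S\times V}(y_n).$$
It follows that $z_n=w_n-((1+\mu^2)g,0)$ and $\|w_n-y_n\|^2=(1+\mu^2)\|g\|^2$. Substitution gives
$$C_n=\{u\in V:\langle w_n-P_Sw_n,u-P_Sw_n\rangle\le0\}\times V. \tag{4}$$

*Step 2. The half-spaces $C_n$.* Let $\Phi_n=\sup\mathcal F_n$. By (R2), $1\notin\mathcal F_n$, so $\Phi_n(w_n)>0$ by (R3). The point $(t,y)=P_{S_n}w_n$ satisfies $\|y-w_n\|\le\Phi_n(w_n)/\Lambda'$. For $\varphi\notin\mathcal F_n$, therefore,
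$$\varphi(y)\le(\vartheta+\Lambda/\Lambda')\Phi_n(w_n)=(1-\Lambda/\Lambda')\Phi_n(w_n)\le\Phi_n(y)\le\Lambda't.$$
Thus $(t,y)\in S$, and $P_Sw_n=P_{S_n}w_n$. By (4), $C_n\supset S_n\times V$, with equality when $\mathcal F_n$ consists of one linear functional. In particular, $x_m\in C_n$ for $m>n$.

*Step 3. The iterates.* By (R1) and Lemma 3, there is a $\rho$-contraction with $f(x_n)=(-\Lambda',x_{n+1}+p_n)\in V$ for $n\ge1$. Put
$$H_n=\{(t,x):\langle p_n,x\rangle\le\Lambda't\}\times V.$$
By (R2), all $x_m$ with $m>n$ lie on the boundary of $H_n$, and $P_{H_n}f(x_n)=x_{n+1}$. By (R4), $C_1=H_1$ and $C_n\cap H_{n-1}\subset H_n$.

Suppose that either algorithm has produced $x_0,\dots,x_n$. For Algorithm 1 we then have $Q_n=\bigcap_{k<n}H_k$. In both algorithms, the set onto which $f(x_n)$ is projected contains $x_{n+1}$ and lies in $H_n$. The next iterate is therefore $x_{n+1}$. □

## 4. Main Results

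### 4.1. Convergence

**Lemma 7.** *Let $f$ be a $\rho$-contraction. Suppose that $u_0,\dots,u_N\in H$ and $a_n=u_n-f(u_n)$ satisfy*
$$\langle a_n,u_m-u_n\rangle\ge0,\qquad\|u_m-u_n\|\le M,\qquad\|a_n\|\le M\qquad(m\ge n).$$
*Then $\sum_{n=1}^N\|u_n-u_{n-1}\|^q\le cM^q$, where $c$ depends only on $\rho$.*

**Proof.** Below, $c$ and $c'$ denote positive constants depending only on $\rho$, which may change from line to line.

*Step 1. Choice of a time scale.* Subsequences inherit the hypotheses. We may therefore pass to a subsequence that maximizes the sum to be estimated, and delete consecutive repetitions. We may assume that this sum, denoted by $T$, is positive. For $n\ge1$, put
$$d_n=u_n-u_{n-1},\qquad g_n=f(u_n)-f(u_{n-1}),\qquad\tau_n=\|d_n\|^q,\qquad t_n=\tau_1+\dots+\tau_n,$$
and let $t_0=0$. Maximality gives
$$\|u_m-u_n\|^q\le|t_m-t_n|. \tag{5}$$
Set $r_n=t_n-\tau_n/2$ for $n\ge1$. Also set $r_0=-T$, $d_0=u_0-u_N$ and $g_0=f(u_0)-f(u_N)$, so that $\sum_0^Nd_j=\sum_0^Ng_j=0$.

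For a sequence $v=(v_j)_0^N$ with zero sum in the complexification $H_{\mathbb C}$, define
$$\hat v(\omega)=\sum_jv_je^{ir_j\omega}\in L^2\big((0,\infty),\omega^{-1-\beta}d\omega;H_{\mathbb C}\big).$$
If the $v_j$ lie in $H$ and $V(t)=\sum_{r_j\le t}v_j$, Plancherel's theorem gives
$$\|\hat v\|^2=c\int_0^\infty\!\!\int_{\mathbb R}\|V(t+h)-V(t)\|^2\,dt\,\frac{dh}{h^{1+\nu}}.$$
At each $t$, the step functions of $d$ and $g$ equal $u_n-u_N$ and $f(u_n)-f(u_N)$ with the same $n$. Consequently,
$$\|\hat g\|\le\rho\|\hat d\|. \tag{6}$$

*Step 2. An upper estimate.* For $r_n\le t<r_{n+1}$, the weights $(r_k-t)^{-\nu}$, $k>n$, are positive and decreasing. Summation by parts and the hypothesis give
$$\sum_{k>n}\langle a_n,d_k\rangle(r_k-t)^{-\nu}\ge0.$$
Substitute $a_n=a_N+\sum_{j\le n}(d_j-g_j)$ and integrate over $[r_0,r_N]$. This yields
$$-\sum_{j<k}\langle d_j-g_j,d_k\rangle(r_k-r_j)^\beta\le\Big\langle a_N,\sum_{k\ge1}(r_k-r_0)^\beta d_k\Big\rangle\le M^2(2T)^\beta, \tag{7}$$
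where the last step is another summation by parts.

By (3), the real part of $\chi\int_0^\infty(1-e^{it\omega})\omega^{-1-\beta}d\omega$ is a positive multiple of $\max\{t,0\}^\beta$. Hence the left side of (7) is a positive multiple of
$$\operatorname{Re}(\chi\hat d,\hat d-\hat g)=\rho\|\hat d\|^2-\operatorname{Re}(\chi\hat d,\hat g).$$
Put $\zeta_j=g_j-\rho\chi d_j$. From (6) and (7),
$$\|\hat\zeta\|^2\le2\rho\big(\rho\|\hat d\|^2-\operatorname{Re}(\chi\hat d,\hat g)\big)\le cM^2T^\beta. \tag{8}$$

*Step 3. A lower estimate.* For $z=x-iy$ with $y>0$, let
$$R(z)=\sum_j\frac{\zeta_j}{r_j-z}=-i\int_0^\infty\hat\zeta(\omega)e^{-iz\omega}d\omega.$$
Plancherel's theorem in $x$ gives
$$\int_0^\infty\!\!\int_{\mathbb R}\|R(x-iy)\|^2y^\beta\,dx\,dy=c\|\hat\zeta\|^2. \tag{9}$$

Fix $n\ge1$. Let $Z(t)$ be the sum of those $\zeta_j$, $j\ne n$, for which $r_j$ lies between $r_n$ and $t$. Then $Z(t)=0$ for $|t-r_n|<\tau_n/2$. By (5),
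$$\|Z(t)\|\le2(2|t-r_n|)^{1/q}.$$
When the sum includes $j=0$, this uses $\|u_{n-1}-u_N\|^q\le T\le r_n-r_0$. For $|z-r_n|\le\tau_n/4$, integration by parts now gives
$$\Big\|R(z)-\frac{\zeta_n}{r_n-z}\Big\|\le\int_{\mathbb R}\frac{\|Z(t)\|}{|t-z|^2}dt\le c\,\tau_n^{1/q-1}.$$

On the other hand, the imaginary part of $\zeta_n$ has norm $\rho\sqrt{1-\rho^2}\,\tau_n^{1/q}$. So there is $\eta=\eta(\rho)\in(0,1/4]$ such that $\|R(z)\|\ge\tau_n^{1/q-1}$ on the lower half-disc $|z-r_n|\le\eta\tau_n$.

These half-discs are disjoint, and the $n$th contributes at least $c'\tau_n^{2/q+\beta}=c'\tau_n$ to (9). Comparing with (8) gives $T\le cM^2T^\beta$, that is, $T\le cM^q$. □

**Theorem 1.** *Assume (A1), (A2), (A4), and let $f$ be a $\rho$-contraction. For every inertial rule, both algorithms satisfy*
$$\sum_n\|x_{n+1}-x_n\|^q<\infty.$$
*If in addition $\sum_n(1+s_nA_n)^{-q}=\infty$, then $x_n\to x^*$.*

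**Proof.** Take $D_n$ from Lemma 5 and let $u_n=P_{D_n}f(u_n)$. Since $x^*\in D_n$,
$$\|u_n-x^*\|\le\|f(u_n)-x^*\|\le\rho\|u_n-x^*\|+\|f(x^*)-x^*\|.$$
Thus $(u_n)$ is bounded. The sets $D_n$ decrease, so Lemma 7 applies and $(\|u_{n+1}-u_n\|)\in\ell^q$. Next,
$$\|x_{n+1}-u_{n+1}\|\le\rho\|x_n-u_n\|+\rho\|u_{n+1}-u_n\|.$$
Hence $(\|x_n-u_n\|)\in\ell^q$, and so $\delta_n=\|x_n-x_{n-1}\|$ is in $\ell^q$.

We have $\|w_n-x_n\|\le s_nA_n\delta_n^*$, and $(\delta_n^*)\in\ell^q$ by Lemma 4. If $\liminf\|w_n-x_n\|$ were positive, then $\sum(1+s_nA_n)^{-q}$ would converge. Lemma 5 completes the proof. □

### 4.2. Sharpness

Both counterexamples in this subsection use the following sequences.

**Lemma 8.** *For every $\eta>0$ there are an integer $K\ge2$ and a constant $c_0$ with the following property. Let $(\lambda_j)_{j\ge0}\in\ell^q$ be positive, with $2^{-1/K}\le\lambda_{j+1}/\lambda_j\le2^{1/K}$. Then some real Hilbert space $Z$ contains a sequence $\xi_j\to0$ and a bounded sequence $(Y_j)$ such that:*

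*(a) $\langle\xi_j-Y_j,\xi_k\rangle=0$ for $k\ge j$;*

*(b) $\|Y_{j'}-Y_{k'}\|^2+\lambda_j^2+\lambda_k^2\le\rho^2\|\xi_j-\xi_k\|^2$ for $j\ne k$, $j'\in\{j,j+1\}$ and $k'\in\{k,k+1\}$;*

*(c) $\|Y_{j+1}-Y_j\|\le\eta\lambda_j$;*

*(d) $\|\sum_jh_j(\xi_{j+1}-\xi_j)\|^2\le c_0\sum_jh_j^2\lambda_j^2$ for finitely supported real $(h_j)$.*

**Proof.** *Step 1. The screw line.* Let $K$ be even. Regard $L^2((0,\infty),\omega^{-1-\nu}d\omega;\mathbb C)$ as a real Hilbert space. By (3), a suitable constant multiple $E(t)$ of $\omega\mapsto e^{it\omega}-1$ satisfies $\|E(t)-E(t')\|^2=|t-t'|^\nu$. Put
$$\ell_n=\lambda_{nK},\qquad t_n=\sum_{k<n}\ell_k^q,\qquad d_n=E(t_{n+1})-E(t_n).$$
Then $\|d_n\|=\ell_n$, and $t_n$ has a finite limit $t_\infty$.

For $n<k$, (3) shows that the complex inner product $(d_n,d_k)$ is a real multiple of $\chi$. Let $T$ be multiplication by $\rho\bar\chi$. Since $\operatorname{Re}\chi=\rho$,
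$$\langle(I-T)d_n,d_k\rangle=0\quad(n<k),\qquad\langle(I-T)d_n,d_n\rangle=(1-\rho^2)\ell_n^2. \tag{10}$$
By polarization, concavity of $t^\nu$ gives $\langle d_n,d_k\rangle\le0$ for $k\ne n$. Monotonicity of $t^\nu$ gives $\langle d_n,d_0+\dots+d_N\rangle\ge0$ for $N\ge n$. Hence
$$\sum_k|\langle d_n,d_k\rangle|\le2\ell_n^2. \tag{11}$$

*Step 2. The bridges.* For $u=n+\theta$ with $0\le\theta\le1$, define
$$X(u)=E(t_n)+\theta d_n-E(t_\infty),\qquad B(u)=\sqrt{1-\rho^2}\,\ell_n\big(\mathbf 1_{[n,u]}-\theta\mathbf 1_{[n,n+1]}\big)\in L^2(\mathbb R).$$
Put $\xi(u)=(X(u),B(u))$ and $Y(u)=(X(0)+T(X(u)-X(0)),0)$. For $v=n+\theta'$ with $\theta\le\theta'\le1$, (10) gives
$$\langle\xi(u)-Y(u),\xi(v)-\xi(u)\rangle=(1-\rho^2)\ell_n^2\,[\theta(\theta'-\theta)+\theta(\theta-\theta')]=0.$$
Increments of $\xi$ in later unit intervals are also orthogonal to $\xi(u)-Y(u)$. Since $\xi(v)\to0$, we get $\langle\xi(u)-Y(u),\xi(v)\rangle=0$ for all $v\ge u$.

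In the direct sum of two copies of this space, set
$$\xi_j=c\big(\xi(\tfrac jK),\xi(\tfrac jK+\tfrac12)\big),\qquad Y_j=c\big(Y(\tfrac jK),Y(\tfrac jK+\tfrac12)\big),\qquad c^2=\frac{64K}{\rho^2(1-\rho^2)}.$$
Then (a) holds. In each copy, the step from $j$ to $j+1$ lies in one interval $[n,n+1]$, and there $\lambda_j/2\le\ell_n\le2\lambda_j$.

*Step 3. The estimates.* Let $j\ne k$ and $m=\min\{1,|j-k|/K\}\ge1/K$. In one of the two copies, the parameter $u$ belonging to $j$ lies in some $[n+\frac14,n+\frac34]$. Let $v$ be the parameter belonging to $k$ in that copy.

If $v\in[n,n+1]$, then
$$\|B(u)-B(v)\|^2=(1-\rho^2)\ell_n^2|u-v|(1-|u-v|).$$
Otherwise $\|B(u)-B(v)\|^2\ge\|B(u)\|^2$. In both cases it is at least $\frac3{16}(1-\rho^2)m\ell_n^2$. By symmetry in $j$ and $k$, the bridges contribute at least
$$\tfrac3{128}c^2(1-\rho^2)\,m(\lambda_j^2+\lambda_k^2)$$
to $\|\xi_j-\xi_k\|^2$.

By (11), for $u\in(n,n+1)$,
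$$\big|\partial_u\|X(u)-X(v)\|^2\big|\le4\ell_n^2\min\{1,|u-v|\}.$$
Replacing $(j,k)$ by $(j',k')$ therefore changes $\|X(u)-X(v)\|^2$ by at most $32m(\lambda_j^2+\lambda_k^2)/K$ in each copy. Thus
$$\rho^2\|\xi_j-\xi_k\|^2-\|Y_{j'}-Y_{k'}\|^2\ge c^2\rho^2m\Big(\frac{3(1-\rho^2)}{128}-\frac{64}K\Big)(\lambda_j^2+\lambda_k^2).$$
This proves (b) when $K\ge2^{13}/(1-\rho^2)$.

Next, $\|Y_{j+1}-Y_j\|^2\le512\lambda_j^2/((1-\rho^2)K)$, which gives (c) for large $K$.

For (d), group the terms in each copy by unit intervals. Bridges on different intervals are orthogonal, and (11) gives $\|\sum h_n'd_n\|^2\le2\sum (h_n')^2\ell_n^2$ for real $h_n'$. The Cauchy–Schwarz inequality within each group of at most $K$ terms finishes the proof. □

**Theorem 2.** *Let $0<\rho<1$. A rule of bounded depth is $\rho$-admissible for Algorithm 1, and likewise for Algorithm 2, if and only if*
$$\sum_n(1+A_n)^{-\pi/\arccos\rho}=\infty.$$

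**Proof.** Sufficiency follows from Theorem 1. Suppose that $s_n\le s$ and that the series converges. We verify the hypotheses of Lemma 6 in five steps.

*Step 1. Choice of blocks.* We will take $x_0=x_1$, so that
$$w_n=\sum_{k=\max\{1,n-s\}}^n\omega_{n,k}x_k,\qquad\sum_k\omega_{n,k}=1. \tag{12}$$
Put $W_n=\max_k|\omega_{n,k}|\ge1/(s+1)$. For $n>s$ we have $\alpha_{i,n}=-\sum_{k\le n-i}\omega_{n,k}$, so $A_n\le sW_n$. Hence we can choose $1\le g_n\to\infty$ with $(g_n/W_n)\in\ell^q$.

Let $\kappa=\rho/3$, and let $(e_k)$ be orthonormal. Let $\tilde u_n$ be the unit vector in the direction of $\sum_k\omega_{n,k}\kappa^ke_k$. Note that $\tilde u_n\perp\tilde u_k$ when $|n-k|>s$. Call $n$ *fresh* if $\|\tilde u_n-\tilde u_k\|\ge1/(s+1)$ for all $k<n$.

Any $s^2+1$ consecutive indices include a fresh one. Otherwise, starting from the last of them, we could step backwards $s+1$ times, each time by between $1$ and $s$ indices and by a distance less than $1/(s+1)$. The first and last vectors would then be orthogonal and at distance less than $1$, which is impossible.

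Put $M=s^2+2s+2$ and $n_0=0$. Choose fresh indices $n_j$ with
$$2s+2\le n_j-n_{j-1}\le M.$$
Let $\eta=\kappa^M/16$, take $K$ from Lemma 8, and set
$$\lambda_j=\sup_{k\ge1}\Big(2^{-|j-k|/K}\max_{n_{k-1}<n\le n_k}\frac{g_n}{W_n}\Big),\qquad\theta_j=\eta\lambda_j.$$
The sequence $(\lambda_j)$ meets the hypotheses of Lemma 8. Fix the resulting $Z$, $\xi_j$ and $Y_j$.

*Step 2. The sequences.* Let $J\ge2$ be large, so that in particular $\theta_j\le1$ for $j\ge J-1$. Define blocks $I_J=[1,n_J]$ and $I_j=(n_{j-1},n_j]$ for $j>J$. Write $j(n)$ for the index of the block containing $n$. Set
$$\sigma_{n+1}=\tfrac14\lambda_j\kappa^{n-n_{j-1}}\qquad(n\in I_j).$$
The number $\sigma_1\ge\sigma_2/\kappa$ will be chosen last.

Let $X$ be the orthogonal sum of $Z$ and a space with orthonormal basis $\{e_k\}\cup\{e_j'\}$. Define
$$x_0=x_1=\xi_J+\tfrac14\lambda_Je_J'+\sigma_1e_1,\qquad x_{n+1}=\xi_{j(n+1)}+\tfrac14\lambda_{j(n)}e'_{j(n)}+\sigma_{n+1}e_{n+1}.$$
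Then $x_n\to0$.

Let $u_{J-1}=e_1$ and $u_j=\tilde u_{n_j}$ for $j\ge J$. These vectors are orthonormal. Put
$$\pi_j=Y_{j+1}-\xi_{j+1}+\theta_ju_j\quad(j\ge J-1),\qquad p_n=\pi_{j(n+1)-1},$$
$$v_{J-1}=\pi_{J-1},\qquad v_j=\pi_{j-1}+(\pi_j-\pi_{j-1})/\theta_j\quad(j\ge J).$$
By Lemma 8(a) and the supports of the $u_j$, we have $\langle p_n,x_m\rangle=0$ for $m>n$. By Lemma 8(c) and (d), $\|v_j\|\le c_1$ for a constant $c_1\ge1$ independent of $J$ and $\sigma_1$.

The component of $v_{J-1}$ orthogonal to $Z$ is $\theta_{J-1}e_1$. For $j\ge J$, the component of $v_j$ orthogonal to $Z$ is
$$u_j-t_ju_{j-1},\qquad t_j=(1-\theta_j)\theta_{j-1}/\theta_j\in[0,2]. \tag{13}$$

*Step 3. Verification of (R1).* For $n\in I_j$,
$$f_n:=x_{n+1}+p_n=Y_{j(n+1)}+r_n+\sigma_{n+1}e_{n+1},\qquad r_n=\tfrac14\lambda_je_j'+\theta_{j(n+1)-1}u_{j(n+1)-1}.$$
Here $\|r_n\|\le3\lambda_j/8$ and $\sigma_{n+1}\le\kappa\max\{\sigma_n,\lambda_j/4\}$. Therefore
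$$4(\|r_n\|^2+\sigma_{n+1}^2)\le\lambda_j^2+\rho^2\sigma_n^2.$$
If $m\in I_k$ with $k\ne j$, Lemma 8(b) gives
$$\|f_m-f_n\|^2\le\|Y_{j(m+1)}-Y_{j(n+1)}\|^2+\lambda_j^2+\lambda_k^2+\rho^2(\sigma_m^2+\sigma_n^2)\le\rho^2\|x_m-x_n\|^2.$$

If $n<m$ both lie in $I_j$, Lemma 8(c) gives
$$\|f_m-f_n\|\le2\sigma_{n+1}+4\eta\lambda_j\le3\sigma_{n+1}=\rho\sigma_{n+1}/\kappa.$$
It remains to see that $\|x_m-x_n\|\ge\sigma_{n+1}/\kappa$. If $j>J$ and $n=n_{j-1}+1$, the $e_j'$ coordinate shows this. In every other case the $e_n$ coordinate does.

*Step 4. The points $w_n$ are far from the origin.* Let $U_n=\sum_k\omega_{n,k}\sigma_ke_k$ be the component of $w_n$ along the vectors $e_k$. Suppose $n_{j-1}<n\le n_j$.

If $j\ge J$, every $\sigma_k$ in this sum is at least $\kappa^M\lambda_j/8$, so $\|U_n\|\ge\kappa^Mg_n/8$. If $j<J$, every such $\sigma_k$ is at least $3^{J-j}\lambda_J/4$, so $\|U_n\|\ge(3/2)^{J-j}g_n/4$.

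Consequently $\|U_n\|\ge R$ for all $n$, where $R$ does not depend on $\sigma_1$ and $R\to\infty$ as $J\to\infty$.

*Step 5. Verification of (R2)–(R4).* Let $\mathcal K$ be the closed convex cone generated by the $u_j$ with $j\ge J-1$ and the $\pm e_k$ with $2\le k\le n_{J-1}$. Put
$$D=1+\sup_j\|\xi_j\|+\sup_j\lambda_j,\qquad c_2=c_1+2(s+1).$$
Then $\operatorname{dist}(x_m,\mathcal K)\le D$ for all $m$. Let $\mathcal F$ consist of the constant $1$ and the functions
$$L_j=\langle v_j,\cdot\rangle\ \ (j\ge J-1),\qquad\psi_k=|\langle e_k,\cdot\rangle|\ \ (2\le k\le n_{J-1}),\qquad\Psi=4c_2(\operatorname{dist}(\cdot,\mathcal K)-D).$$
Set $\mathcal F_1=\{L_{J-1}\}$ and $\mathcal F_{n_j}=\{L_j\}$ for $j\ge J$. For every other $n$, let
$$\mathcal F_n=\{\Psi,L_{J-1}\}\cup\{\psi_k:k\le n\}\cup\{L_j:j\ge J,\ n_j<n\}.$$
Conditions (R2) and (R4) follow from Step 2. We check (R3) with $\vartheta=1/2$, taking first $J$ and then $\sigma_1$ sufficiently large.

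Write $\Delta=\operatorname{dist}(w_n,\mathcal K)$ and $a_j=\max\{\langle w_n,u_j\rangle,0\}$. Then
$$P_{\mathcal K}w_n=\sum_{j\ge J-1}a_ju_j+\sum_{k=2}^{n_{J-1}}\langle w_n,e_k\rangle e_k.$$
By (13),
$$|L_j(w_n)-a_j+t_ja_{j-1}|\le c_1\Delta\quad(j\ge J),\qquad|L_{J-1}(w_n)-\theta_{J-1}a_{J-1}|\le c_1\Delta. \tag{14}$$

We have $w_1=x_1$, and $w_{n_j}=\xi_j+\frac14\lambda_je_j'+\|U_{n_j}\|u_j$ for $j\ge J$. At these points $\Delta\le D$, and all functions outside $\mathcal F_n$ are at most $c_1D$. The function in $\mathcal F_n$ is at least $\theta_{J-1}\sigma_1-c_1D$ or $R-c_1D$, respectively. So (R3) holds at these indices.

Now let $n$ be any other index. If $a_j>0$ for some $j\ge J$, the gaps between the $n_j$ imply $P_{\mathcal K}w_n=a_ju_j$. If moreover $n_j>n$, then freshness of $n_j$ shows that the acute angle between $\tilde u_n$ and $u_j$ has sine at least $1/(2(s+1))$. The same holds for $U_n$ and $u_j$. Indeed, here $n_j-s\le n<n_j$, so the $\sigma_k$ occurring in $U_n$ are proportional to $\kappa^k$. Hence
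$$a_j\le2(s+1)\Delta\qquad(j\ge J,\ n_j>n). \tag{15}$$
By (14) and (15), every function outside $\mathcal F_n$ is at most $\max\{1,c_2\Delta\}$ at $w_n$.

**Case 1.** $\Delta\ge2D$. Then $\Psi(w_n)\ge2c_2\Delta$, which proves (R3).

**Case 2.** $\Delta<2D$. It suffices to find a function in $\mathcal F_n$ with value at least $4c_2D$ at $w_n$. We have $\|P_{\mathcal K}w_n\|\ge R-2D$, and there are three possibilities.

- Suppose $\omega_{n,1}\ne0$, which happens for at most $s+1$ indices. For large $\sigma_1$, the bound $\Delta<2D$ forces $\omega_{n,1}>0$. Then $L_{J-1}(w_n)\ge\theta_{J-1}\omega_{n,1}\sigma_1-2c_1D$.
- Suppose $a_j>0$ for some $j\ge J$. Then $a_j\ge R-2D$, so $n_j<n$ by (15). Moreover, $L_j(w_n)\ge R-2D-2c_1D$.
- Otherwise $P_{\mathcal K}w_n$ is a combination of at most $s+1$ vectors $e_k$ with $2\le k\le\min\{n,n_{J-1}\}$. For one of them, $\psi_k(w_n)\ge(R-2D)/(s+1)$.

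Each bound exceeds $4c_2D$ for large $J$ and $\sigma_1$. Lemma 6 now shows that the rule is not $\rho$-admissible. □

In the next theorem the depth may grow. On the power scale, only the product of depth and size matters.

**Theorem 3.** *Let $0<\rho<1$, $0\le a\le1$ and $b\in\mathbb R$. For either algorithm, all rules with $s_n=O(n^a)$ and $A_n=O(n^b)$ are $\rho$-admissible if and only if*
$$a+b\le\frac{\arccos\rho}{\pi}.$$

**Proof.** Sufficiency follows from Theorem 1. Suppose $a+b>1/q$. If $a=0$, apply Theorem 2 to $\alpha_{1,n}=n^b$. Otherwise, decreasing $a$ slightly if necessary, assume $0<a<1$. Choose an integer $r\ge2$ and a number $\delta$ with
$$1/q<\delta<b+a(1-1/r).$$
Apply Lemma 8 with $\eta=1$ to a tail of the sequence $\lambda_n=n^{-\delta}$, keeping its indices. Put $\theta_n=\lambda_n/4$.

*Step 1. An oscillation that long memory can amplify.* Let $N$ be large. Define
$$N_1=N,\qquad T_h=\lceil N_h^a\rceil,\qquad N_{h+1}=N_h+T_h,\qquad I_h=[N_h,N_{h+1}),$$
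$$m_h=r\lceil T_{h+1}^{1/r}\rceil,\qquad R_h=\lfloor T_h/(4m_h)\rfloor\asymp N_h^{a(1-1/r)}.$$
Let $X$ be the orthogonal sum of $Z$ and a space whose orthonormal basis consists of $e_1,\dots,e_{N-1}$ and disjoint sets $\mathcal E_h$ of $2m_h$ further vectors.

For $k\in I_h$ choose $\zeta_k\in\mathcal E_h\cup\{0\}$, so that $\zeta_k=0$ when $k-N_h$ is even and each member of $\mathcal E_h$ occurs exactly $R_h$ times. Set $x_0=x_1$ and
$$x_n=\xi_N+\sigma_ne_n\quad(1\le n<N),\qquad x_n=\xi_n+\theta_n\zeta_n\quad(n\ge N).$$
After fixing $N$, we choose $\sigma_{N-1},\sigma_{N-2},\dots,\sigma_1$ in this order, each sufficiently large.

*Step 2. The rule.* For $n<N$ let $w_n=x_n$, and put $u_{N-1}=e_1$. For $n\in I_1$, let $k=n-N+2\in[2,N-2]$ and put
$$w_n=x_n+(x_{k+1}-x_k),\qquad u_n=-e_k.$$

For $h\ge1$, split $\mathcal E_h$ into two halves. Since $\binom{m_h}r\ge T_{h+1}$, we can assign distinct $r$-element sets $B_n\subset\mathcal E_h$ to the indices $n\in I_{h+1}$, using one half for even $n$ and the other for odd $n$. For these $n$, put
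$$u_n=r^{-1/2}\sum_{e\in B_n}e,\qquad w_n=x_n+\sum_{k\in I_h,\ \zeta_k\in B_n}\frac{N_h^{b-\delta}}{\theta_k}(x_k-x_{k-1}).$$
This rule has depth $O(n^a)$ and size $O(n^b)$.

Let $M_h=\sqrt r\,R_hN_h^{b-\delta}$. The component of the last sum orthogonal to $Z$ is $M_hu_n$. By Lemma 8(d), its component in $Z$ has norm at most $4\sqrt{c_0}\,M_h/\sqrt{R_h}$. Both $M_h$ and $R_h$ grow like positive powers of $N_h$. Therefore, as $N\to\infty$,
$$\inf_hM_h\to\infty,\qquad\sup_{h\ge1}\ \sup_{n\in I_{h+1}}\|w_n/M_h-u_n\|\to0. \tag{16}$$

*Step 3. Verification of (R1), (R2) and (R4).* Put
$$p_n=Y_{n+1}-\xi_{n+1}+\theta_nu_n\quad(n\ge N-1),\qquad p_n=p_{N-1}\quad(n<N-1),$$
$$v_1=p_1,\qquad v_n=4e_n\quad(2\le n<N),\qquad v_n=p_{n-1}+(p_n-p_{n-1})/\theta_n\quad(n\ge N).$$
By Lemma 8(c) and (d), the $v_n$ are bounded independently of $N$. They do not depend on the $\sigma_k$, and (13) holds for indices at least $N$.

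Let $\mathcal F_n=\{\langle v_n,\cdot\rangle\}$ and $\mathcal F=\{1\}\cup\bigcup_n\mathcal F_n$. Then (R4) holds. Condition (R2) follows from Lemma 8(a) and the supports of the $u_n$.

For $m>n\ge N$, Lemma 8(b) gives
$$\|(x_{m+1}+p_m)-(x_{n+1}+p_n)\|^2\le\|Y_{m+1}-Y_{n+1}\|^2+(2\theta_m+2\theta_n)^2\le\rho^2\|x_m-x_n\|^2.$$
For $n<N$ and $m>n$, we have $\|x_m-x_n\|\ge\sigma_n$. The left side of (R1) is then bounded, uniformly in $m$, by quantities fixed before $\sigma_n$. Thus (R1) holds.

*Step 4. Verification of (R3).* We take $\vartheta=1-1/(2r)\ge3/4$. Formula (13) gives the following values, where $m\ne n$.

| Index $n$ | Direction $u$ | $\langle v_n,u\rangle$ | Upper bound for $\langle v_m,u\rangle$ |
|---|---|---|---|
| $n=1$ | $e_1$ | $\theta_{N-1}$ | $0$ |
| $2\le n<N$ | $e_n$ | $4$ | $2$ |
| $n\in I_1$ | $u_n$ | $1$ | $0$ |
| $n\in I_{h+1}$, $h\ge1$ | $u_n$ | $1$ | $1-1/r$ |

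For the last row we used $u_{n-1}\perp u_n$ and $0\le\langle u_m,u_n\rangle\le1-1/r$. In that row, (R3) follows from (16) once $N$ is large.

In each of the first three rows, $w_n$ equals $\sigma_ku$ for some $k<N$, plus a vector fixed before $\sigma_k$. So (R3) holds when $\sigma_k$ is large. Lemma 6 completes the proof. □

### 4.3. Meir–Keeler Anchors

**Theorem 4.** *For either algorithm, the following hold.*

*(i) A rule of bounded depth is MK-admissible if and only if $\liminf_nA_n<\infty$.*

*(ii) For $0\le a\le1$ and $b\in\mathbb R$, all rules with $s_n=O(n^a)$ and $A_n=O(n^b)$ are MK-admissible if and only if $a+b\le0$.*

**Proof.** By Lemma 5, $x_{n+1}-x_n\to0$. Under the condition in (i), this gives $\liminf\|w_n-x_n\|=0$. In (ii), it gives $\|w_n-x_n\|=o(n^{a+b})$. Both sufficiency statements follow from Lemma 5. Necessity in (ii) follows from Theorem 3 with $\rho$ close to $1$.

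For necessity in (i), suppose $A_n\to\infty$. With $W_n$ defined as after (12), the numbers $m_n=1/n+\sup_{k\ge n}1/W_k$ decrease strictly to $0$. For $t>0$, put
$$h(t)=\min\big(\{\tfrac12\}\cup\{1-m_{n+1}/m_n:m_n\ge t\}\big),\qquad\phi(t)=\int_0^t(1-h(\tau))\,d\tau.$$
The function $h$ is positive and nondecreasing. Thus $\phi$ is increasing and concave, $\phi(t)<t$, and $\phi(m_n)\ge m_{n+1}$.

Let $H$ have orthonormal basis $(e_k)_{k\ge0}$, and let $S$ be the shift $e_k\mapsto e_{k+1}$. Define $f(0)=0$ and $f(x)=\phi(\|x\|)Sx/\|x\|$. If $t=\|x\|\ge t'=\|y\|>0$ and $\theta$ is the angle between $x$ and $y$, then
$$\|f(x)-f(y)\|^2=(\phi(t)-\phi(t'))^2+2\phi(t)\phi(t')(1-\cos\theta)\le\frac{\phi(t)}t\|x-y\|^2.$$
The final bound also holds for $y=0$. When $\|x-y\|\ge\epsilon$, we have $t\ge\epsilon/2$, so $\phi(t)/t\le\phi(\epsilon/2)/(\epsilon/2)<1$. Hence $f$ is a Meir–Keeler contraction.

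Let $\sigma_1=m_1$ and $\sigma_{n+1}=\phi(\sigma_n)$. Then $\sigma_n\downarrow0$ and $\sigma_n\ge m_n$. Take
$$F=0,\qquad Gx=x-p,\qquad p=\gamma_1^{-1/2}e_0,\qquad x_0=x_1=\sigma_1e_1.$$
Suppose $x_k=\sigma_ke_k$ for $1\le k\le n$. Then $\|w_n\|\ge W_n\sigma_n\ge1$ and $z_n=y_n=(w_n+\gamma_1p)/(1+\gamma_1)$. For $m>n$,
$$\langle w_n-y_n,y_n-\sigma_me_m\rangle=\frac{\gamma_1}{(1+\gamma_1)^2}(\|w_n\|^2-1)\ge0,$$
which implies $\sigma_me_m\in C_n$.

By induction, $Q_n=H$ and both algorithms give $x_{n+1}=f(x_n)=\sigma_{n+1}e_{n+1}$. Thus $x_n\to0$, whereas $\Omega=\{p\}$. □

**Remark 1.** Theorems 2–4 give the following concrete statements.

- All rules with bounded coefficients and depth $O(n^{1/3})$ are $\rho$-admissible exactly when $\rho\le1/2$.
- For $\rho=1/2$, the one-step rule $\alpha_{1,n}=(n\log n)^{1/3}$ is admissible, while $\alpha_{1,n}=(n\log^2n)^{1/3}$ is not.
- The rule $\alpha_{1,n}=\log n$ is $\rho$-admissible for every $\rho\in(0,1)$, but it is not MK-admissible.

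## 5. Applications

Consider the problem
$$\min_{x\in H}\ g(x)+h(x), \tag{17}$$
where $g$ is convex with a Lipschitz gradient, $h$ is proper, convex and lower semicontinuous, and a minimizer exists. With $F=\nabla g$ and $G=\partial h$, conditions (A1), (A2) and (A4) hold, and $\Omega$ is the set of minimizers [16]. Algorithms 1 and 2 then become Algorithms 9 and 10 of [1].

**Theorem 5.** *Apply either algorithm to (17).*

*(i) If $f$ is a $\rho$-contraction and $\sum_n(1+s_nA_n)^{-q}=\infty$, then $x_n\to x^*$.*

*(ii) A rule of bounded depth gives $x_n\to x^*$ for all problems (17) in all Hilbert spaces, all Meir–Keeler contractions and all initializations if and only if $\liminf_nA_n<\infty$.*

**Proof.** Part (i) follows from Theorem 1. Part (ii) follows from Theorem 4(i), whose counterexample is (17) with $g=0$ and $h(x)=\frac12\|x-p\|^2$. □

## 6. Conclusions

Over the class of all Hilbert spaces and all problems (1), the convergence theorems of [1] extend in the following ways, and each extension is sharp.

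(i) For Meir–Keeler anchors and bounded depth, the size of the inertia need only be bounded along a subsequence.

(ii) For $\rho$-contractions with $0<\rho<1$ and bounded depth, the exact condition is $\sum_n(1+A_n)^{-\pi/\arccos\rho}=\infty$.

(iii) For the class of rules with depth $O(n^a)$ and size $O(n^b)$, the exact condition is $a+b\le(\arccos\rho)/\pi$ for $\rho$-contractions and $a+b\le0$ for Meir–Keeler contractions.

All our counterexamples are infinite-dimensional, and those of Theorems 2 and 3 use a skew operator $F$ and a nonconstant anchor. We therefore make no sharpness claim in a fixed finite dimension, for constant anchors, or for Theorem 5(i).

## References

1. Wang, Y.; Yuan, M.; Jiang, B. Multi-step inertial hybrid and shrinking Tseng's algorithm with Meir–Keeler contractions for variational inclusion problems. *Mathematics* **2021**, *9*, 1548.
2. Tseng, P. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.* **2000**, *38*, 431–446.
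3. Nakajo, K.; Takahashi, W. Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups. *J. Math. Anal. Appl.* **2003**, *279*, 372–379.
4. Takahashi, W.; Takeuchi, Y.; Kubota, R. Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. *J. Math. Anal. Appl.* **2008**, *341*, 276–286.
5. Dong, Q.L.; Yuan, H.B.; Cho, Y.J.; Rassias, T.M. Modified inertial Mann algorithm and inertial CQ-algorithm for nonexpansive mappings. *Optim. Lett.* **2018**, *12*, 87–102.
6. Tan, B.; Zhou, Z.; Qin, X. Accelerated projection-based forward-backward splitting algorithms for monotone inclusion problems. *J. Appl. Anal. Comput.* **2020**, *10*, 2184–2197.
7. Kimura, Y.; Nakajo, K. Viscosity approximations by the shrinking projection method in Hilbert spaces. *Comput. Math. Appl.* **2012**, *63*, 1400–1408.
8. Yao, Y.; Shahzad, N.; Liou, Y.C.; Zhu, L.J. A projected fixed point algorithm with Meir-Keeler contraction for pseudocontractive mappings. *J. Nonlinear Sci. Appl.* **2017**, *10*, 483–491.
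9. Liang, J.; Fadili, J.; Peyré, G. A multi-step inertial forward–backward splitting method for non-convex optimization. arXiv:1606.02118, 2016.
10. Dong, Q.L.; Huang, J.Z.; Li, X.H.; Cho, Y.J.; Rassias, T.M. MiKM: Multi-step inertial Krasnosel'skiĭ–Mann algorithm and its applications. *J. Glob. Optim.* **2019**, *73*, 801–824.
11. Combettes, P.L.; Glaudin, L.E. Quasinonexpansive iterations on the affine hull of orbits: From Mann's mean value algorithm to inertial methods. arXiv:1704.03563, 2017.
12. Feischl, M. Inf-sup stability implies quasi-orthogonality. *Math. Comp.* **2022**, *91*, 2059–2094.
13. Gantumur, T. Projection geometry and relaxed quasi-orthogonality for inf-sup stable Galerkin methods. arXiv:2609.16265, 2026.
14. Feischl, M.; Niederkofler, D. Quasi-orthogonality is a geometric property. arXiv:2611.25919, 2026.
15. von Neumann, J.; Schoenberg, I.J. Fourier integrals and metric geometry. *Trans. Amer. Math. Soc.* **1941**, *50*, 226–251.
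16. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*; Springer, 2011.
17. Meir, A.; Keeler, E. A theorem on contraction mappings. *J. Math. Anal. Appl.* **1969**, *28*, 326–329.
18. Suzuki, T. Moudafi's viscosity approximations with Meir–Keeler contractions. *J. Math. Anal. Appl.* **2007**, *325*, 342–352.
19. Tsukada, M. Convergence of best approximations in a smooth Banach space. *J. Approx. Theory* **1984**, *40*, 301–309.
20. Valentine, F.A. A Lipschitz condition preserving extension for a vector function. *Amer. J. Math.* **1945**, *67*, 83–93.
21. Hardy, G.H.; Littlewood, J.E. A maximal theorem with function-theoretic applications. *Acta Math.* **1930**, *54*, 81–116.
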